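# The Efficiency Bound for the Value of Sequentially Learned Treatment Rules in a Single Time-Series with Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Malenica, Bibaut and van der Laan (2021) learn a treatment rule from one time-series and estimate the time average of the mean outcomes under the successive rules. They argue that their targeted maximum likelihood estimator (TMLE) is efficient. We determine how far its variance can be lowered. Our setting has binary outcomes, $K$ treatments, a continuous and symmetric design with positivity, and the rule that selects the empirically best treatment. The context is a uniformly mixing chain on $J$ comparably frequent values, observed for $N$ steps, with $J\to\infty$ and $J\log J=o(N)$.

We find the exact local minimax mean squared error, over neighborhoods that fix the distribution of standardized treatment gaps. One asymptotically normal estimator attains it for every such distribution. The bound is strictly below the TMLE variance if and only if a positive fraction of contexts have near-ties for the best treatment. When treatment has no effect, the ratio of the two is $(1+\log 2)/2$ for $K=2$, and is asymptotic to $\pi^2/(3\log K)$ for large $K$. In the presence of near-ties, no estimator of the value of the final rule has locally uniform mean squared error $O(1/N)$.

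*Keywords:* Adaptive design, Time-series, Data-adaptive target parameter, Efficiency bound, Empirical Bayes.

## 1 Introduction

A mobile health trial can learn a treatment rule for one person while that person is being treated. At the end of the trial, one would like to know how good the successive recommendations were. Malenica et al. (2021) formalize this question by averaging, over time, the conditional mean outcome under the rule available at each step. They randomize with the smoothed design of Chambaz et al. (2017), prove that a TMLE of this average is asymptotically normal, and conclude from a tangent space argument that it is efficient.

This conclusion needs care when the learned rule does not settle. The influence function then has weights that keep changing, whereas the scores of a time-invariant outcome regression have constant weights. The rule fails to settle whenever the two best treatments in a context differ by no more than a few standard errors. This happens when treatment has no effect, and it is to be expected when a rule is tailored to many contexts.

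Recent efficiency theory for adaptive experiments concerns targets that are fixed in advance (Li and Simchi-Levi, 2026; Shen et al., 2026; Zhang and van der Laan, 2026). For the mean under the optimal rule, Luedtke and van der Laan (2016) give an online one-step estimator that remains valid under ties, and Shi et al. (2020) shorten its intervals by subagging. Lu et al. (2026) prove efficiency in reinforcement learning under a unique optimum. These results need the loss from learning the rule to be negligible at scale $N^{-1/2}$. In our setting that loss can be of order $(J/N)^{1/2}$, so the target is data-adaptive in the sense of Hubbard et al. (2016) even to first order. Gupta et al. (2024) construct debiased estimates of policy performance in a related regime with many weak signals. We know of no earlier efficiency bound for the running average of the values of rules that do not converge.

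This article makes three contributions.

1. We prove a lower bound that holds for all estimators, including those that know the context dynamics (Theorem 1). The same theorem rules out the root-$N$ rate for the value of the final rule under near-ties.
2. We attain the bound without knowing the dynamics or the sizes of the effects, and obtain uniformly valid confidence intervals (Theorem 2).
3. We evaluate the bound (Theorem 3). When treatment has no effect, the TMLE variance corresponds to the Dirichlet energy of the maximum of $K$ Gaussian variables. The bound lies between one and four times the *variance* of that maximum. The gap between the two is the superconcentration phenomenon studied by Chatterjee (2014).

The closest methodological precedent is Zhang (2005), who derives information bounds for sums of functions of observed and latent variables in i.i.d. mixture models. Our lower bound follows his decomposition into a posterior variance and a cost of not knowing the mixing law. Improving on an estimator by pooling many small problems goes back to Robbins (1951). Bowden and Trippa (2017) average over reorderings in adaptive trials, and Ignatiadis et al. (2023) use regression on a held-out replicate for empirical Bayes estimation. The new elements here are the bound for a single series with feedback, its attainment over the whole model, and its explicit values.

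Section 2 states the estimation problem, and Section 3 describes the rule and the design. Section 4 constructs the estimator. Section 5 gives the bound and Section 6 evaluates it. We conclude in Section 7. All proofs are in the appendix.

## 2 Statistical Formulation of the Problem

### 2.1 Data and Likelihood

At times $t=1,\dots,N$ we observe $O(t)=(C(t),A(t),Y(t))$. It consists of a context $C(t)\in\{1,\dots,J\}$, a treatment $A(t)\in\{1,\dots,K\}$ and an outcome $Y(t)\in\{0,1\}$. Let $\mathcal F_t=\sigma(O(1),\dots,O(t))$. The first context is uniform. Given everything that precedes them, the remaining nodes are drawn as

$$
A(t)\sim g_t(\cdot\mid C(t)),\qquad Y(t)\sim\mathrm{Bernoulli}\{\bar Q(C(t),A(t))\},\qquad C(t+1)\sim q_w(\cdot\mid O(t)).
$$

The design $g_t$ is known and $\mathcal F_{t-1}$-measurable. Both treatments and outcomes may affect later contexts.

In the notation of Malenica et al. (2021), the summary $C_o(t)$ consists of $C(t)$ and the current estimate of $\bar Q$. Here that estimate affects the outcome only through the treatment.

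### 2.2 Statistical Model

Fix $K\ge2$ and a small $\delta>0$. The model $\mathcal M^N$ consists of all pairs $(\bar Q,q_w)$ that satisfy the first assumption below.

**Assumption 1 (Bounded outcome means and transitions).** We have $\delta\le\bar Q\le1-\delta$ and $\delta\le Jq_w\le1/\delta$.

**Assumption 2 (Many contexts).** As $N\to\infty$, $J=J_N\to\infty$ and $J\log J=o(N)$.

No structure links the values of $\bar Q$ in different contexts. The pair $(\bar Q,q_w)$ may change with $N$.

### 2.3 Target Parameter

Let $d_t$ be an $\mathcal F_{t-1}$-measurable treatment rule. Let $\omega$ be a fixed, bounded, piecewise continuous probability density on $[0,1]$. Our target is

$$
\bar\Psi=\frac1N\sum_{t=1}^N\omega(t/N)\,\bar Q\{C(t),d_t(C(t))\}.
$$

The parameter of Malenica et al. (2021) is the case $\omega\equiv1$. Other weights allow us to emphasize recent performance. We also consider the value of the final rule,

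$$
\Psi^{\rm fin}=\frac1N\sum_{t=1}^N\bar Q\{C(t),d_{N+1}(C(t))\}.
$$

## 3 Optimal Treatment Rule and the Sampling Scheme

### 3.1 Estimating the Rule and Assigning Treatment

Let $N_j(t)$ and $N_{ja}(t)$ count the visits up to time $t$ to the context $j$ and to the pair $(j,a)$. Let $\bar Q_t(j,a)$ be the average outcome at that pair, or $1/2$ if it has not been visited. The rule is

$$
d_t(j)=\arg\max_a\bar Q_{t-1}(j,a).
$$

Ties are always broken in favor of the smallest index.

**Assumption 3 (Continuous symmetric design).** We have $g_t(\cdot\mid j)=G_t\{\bar Q_{t-1}(j,\cdot)\}$, where each $G_t$ maps $[0,1]^K$ to probability vectors with entries at least $\delta$. The maps $G_t$ converge uniformly to a continuous map $G$ that commutes with permutations of the treatments.

For $K=2$ this includes the design in Section 3.2.1 of Malenica et al. (2021). Assumptions 1–3 are in force throughout.

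### 3.2 Standardized Treatment Gaps

Put $g(\cdot\mid j)=G\{\bar Q(j,\cdot)\}$. Let $(p_j)$ be the invariant law of the contexts under $g$, and let $p_{ja}=p_j\,g(a\mid j)$. Write $Q_j^*=\max_a\bar Q(j,a)$, and let $g_j^*$ be the value of $g(a\mid j)$ at any maximizer. Define

$$
s_j^2=\frac{Q_j^*(1-Q_j^*)}{Np_jg_j^*},\qquad
\sigma_N^2=\sum_jp_j\frac{Q_j^*(1-Q_j^*)}{g_j^*},\qquad
w_j=\frac{Np_j^2s_j^2}{\sigma_N^2}.\tag{1}
$$

Thus $s_j$ is the standard error of the final estimate of the best mean in context $j$. Uniformly over the model, $\sigma_N\asymp1$, $s_j^2\asymp J/N$ and $w_j\asymp1/J$. The weights $w_j$ sum to one.

The standardized gaps and their weighted distribution are

$$
\Delta_{ja}=\frac{Q_j^*-\bar Q(j,a)}{s_j},\qquad \Pi_N(\bar Q)=\sum_jw_j\,\delta_{\Delta_j},
$$

where $\delta_x$ denotes a point mass. We regard $\Pi_N$ as a law on the compact set

$$
\Theta=\{\Delta\in[0,\infty]^K:\min_a\Delta_a=0\}.
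$$

Every sequence in the model has a subsequence along which $\Pi_N$ converges weakly.

For $\Delta\in\Theta$, let $S=\{a:\Delta_a<\infty\}$. We say that a law $\Pi$ on $\Theta$ *has near-ties* if $\Pi(|S|\ge2)>0$. If treatment has no effect, then $\Pi_N=\delta_0$ for every $N$.

## 4 A Shuffle-Corrected Estimator

We measure the risk of an estimator by

$$
\mathcal R_N(\hat\Psi,\bar Q)=N\sigma_N^{-2}\,\mathbb E(\hat\Psi-\bar\Psi)^2 .
$$

### 4.1 The Benchmark

Write $a_t=d_t(C(t))$. The online one-step estimator is

$$
\hat\Psi^{\rm os}=\frac1N\sum_{t=1}^N\omega(t/N)\left[\bar Q_{t-1}(C(t),a_t)+\frac{\mathbb I\{A(t)=a_t\}}{g_t(a_t\mid C(t))}\{Y(t)-\bar Q_{t-1}(C(t),a_t)\}\right].
$$

Its risk tends to $\int\omega^2$, as Theorem 2 records. For $\omega\equiv1$, its leading term is the martingale $M_{1,N}$ of Malenica et al. (2021) evaluated at the true regression. Risk one therefore corresponds to their TMLE in its best case, when the outcome regression is estimated consistently.

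### 4.2 The Correction

The error of $\hat\Psi^{\rm os}$ depends on the order in which the outcomes of each pair $(j,a)$ arrive. That order carries no information about $\bar Q$. We predict the part of the error that is due to the order, and subtract it. Fix an integer $L\ge6$.

**Step 1: blocks.** Let $t_0=\lfloor N/L\rfloor$ and $r_{ja}=N_{ja}(t_0)$. Obtain $\hat s_j,\hat\sigma,\hat w_j$ by substituting $\bar Q_{t_0}$ and $N_j(t_0)/t_0$ for $\bar Q$ and $p_j$ in (1).

Divide the successive outcomes of each pair $(j,a)$ into blocks of length $r_{ja}$. Let $\bar Y_{jl}\in\mathbb R^K$ collect the means of the $l$-th blocks in context $j$, and put $X_{jl}=\bar Y_{jl}/\hat s_j$.

**Step 2: features.** For $4\le l\le L-2$, let $h_{jl}$ be the standard basis vector that marks the largest coordinate of $X_{j2}+\dots+X_{j,l-2}$. Sums over $l$ will run over this range. Let $\bar X_j$ be the average of $X_{j2},\dots,X_{j,L-2}$, and set

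$$
\hat\Delta_{ja}=\max_b\bar X_{jb}-\bar X_{ja},\qquad \hat T_j=\frac1L\sum_l\omega(l/L)h_{jl}.
$$

The feature vector $F_j$ has the entries

$$
\frac1L\sum_l\omega(l/L)\,h_{jl}\cdot(X_{jl}-\bar X_j)
\qquad\text{and}\qquad
\hat T_{ja}\,e^{-k\cdot\hat\Delta_j},\quad a\le K,\ k\in\{0,\dots,L\}^K .
$$

**Step 3: shuffling.** Let $H_j$ be $F_j$ minus its average over all permutations of $X_{j2},\dots,X_{j,L-2}$.

**Step 4: regression.** Block $L-1$ has not yet been used. It provides a proxy for the error in context $j$:

$$
\hat\xi_j=\frac1L\sum_l\omega(l/L)\,h_{jl}\cdot(X_{jl}-X_{j,L-1}).
$$

With $\hat\Gamma=\sum_j\hat w_jH_jH_j^\top$ and $\hat c=\sum_j\hat w_j\hat\xi_jH_j$, define

$$
\hat\gamma=(\hat\Gamma+I/L)^{-1}\hat c,\qquad
\hat v=\int\omega^2-2\hat\gamma^\top\hat c+\hat\gamma^\top\hat\Gamma\hat\gamma .\tag{2}
$$

Writing $[x]_L$ for truncation to $[-L,L]$, the estimator is

$$
\hat\Psi^{\rm sh}=\hat\Psi^{\rm os}-N^{-1/2}\Big[\hat\sigma\sum_j\hat w_j^{1/2}\,\hat\gamma^\top H_j\Big]_L .
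$$

If a required block is empty or incomplete at time $N$, or some $\hat s_j$ is zero, we set $\hat\gamma=0$ and make no correction. In all cases $\hat v\le\int\omega^2$.

## 5 The Efficiency Bound

### 5.1 The Limit Experiment for One Context

Let $\Delta\sim\Pi$, and let $B$ be an independent standard Brownian motion in $\mathbb R^K$. Put $Z(u)=B(u)-u\Delta$ for $0<u\le1$. Let $h(u)$ be the basis vector that marks the largest coordinate of $Z(u)$. Define

$$
\xi=\int_0^1\omega(u)h(u)\cdot dB(u),\qquad
\hat\Delta_a=\max_bZ_b(1)-Z_a(1),\qquad
\beta(u)=B(u)-uB(1).
$$

These represent the error of the one-step estimator, the final estimated gaps, and the order of the outcomes. The bound is

$$
v(\Pi)=\int\omega^2-\mathbb EH_\Pi^2,\qquad
H_\Pi=\mathbb E(\xi\mid\hat\Delta,\beta)-\mathbb E(\xi\mid\hat\Delta).\tag{3}
$$

The variable $H_\Pi$ is the orthogonal projection of $\xi$ onto the functions of $(\hat\Delta,\beta)$ that have mean zero given $\hat\Delta$. In particular, $v(\Pi)=\mathbb E(\xi-H_\Pi)^2$.

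### 5.2 Lower Bound

Consider a sequence $(\bar Q_0,q_w)\in\mathcal M^N$ such that

$$
2\delta\le\bar Q_0\le1-2\delta,\qquad \Pi_N(\bar Q_0)\to\Pi .\tag{4}
$$

Fix a metric $\varrho$ for weak convergence. Keeping $q_w$ unchanged, define

$$
\mathcal N_N(\varepsilon)=\big\{\bar Q:(\bar Q,q_w)\in\mathcal M^N,\ \|\bar Q-\bar Q_0\|_\infty\le\varepsilon,\ \varrho(\Pi_N(\bar Q),\Pi)\le\varepsilon\big\}.
$$

**Theorem 1 (Lower bound).** *Suppose that Assumptions 1–3 and (4) hold, and let $\varepsilon>0$. The infima below are over all estimators, which may depend on $\bar Q_0$ and $q_w$.*

*(a) We have*

$$
\liminf_{N\to\infty}\ \inf_{\hat\Psi}\ \sup_{\bar Q\in\mathcal N_N(\varepsilon)}\mathcal R_N(\hat\Psi,\bar Q)\ge v(\Pi).
$$

*(b) If $\Pi$ has near-ties, then*

$$
\inf_{\hat\Psi}\ \sup_{\bar Q\in\mathcal N_N(\varepsilon)}N\,\mathbb E(\hat\Psi-\Psi^{\rm fin})^2\to\infty .
$$

### 5.3 Attainment and Asymptotic Normality

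**Theorem 2 (Attainment).** *Suppose that Assumptions 1–3 hold. Then $\mathcal R_N(\hat\Psi^{\rm os},\bar Q)\to\int\omega^2$ uniformly over $\mathcal M^N$. If $L=L_N\to\infty$ sufficiently slowly, at a rate that does not depend on $(\bar Q,q_w)$, the following also hold.*

*(a) Uniformly over $\mathcal M^N$,*

$$
\frac{\sqrt N(\hat\Psi^{\rm sh}-\bar\Psi)}{\hat\sigma\,\hat v^{1/2}}\xrightarrow{d}\mathcal N(0,1),
\qquad
\hat v-\mathcal R_N(\hat\Psi^{\rm sh},\bar Q)\xrightarrow{P}0 .
$$

*(b) Whenever $\Pi_N(\bar Q)\to\Pi$, we have $\limsup_N\mathcal R_N(\hat\Psi^{\rm sh},\bar Q)\le v(\Pi)$. Under (4),*

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\bar Q\in\mathcal N_N(\varepsilon)}\mathcal R_N(\hat\Psi^{\rm sh},\bar Q)=v(\Pi).
$$

Hence the interval $\hat\Psi^{\rm sh}\pm z_{1-\alpha/2}\,\hat\sigma(\hat v/N)^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over the model. It is never longer than the one-step interval based on the same $\hat\sigma$.

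## 6 Explicit Values of the Bound

Let $M(z)=\max_az_a$. Let $M=\sum_{k\ge0}M_k$ be its decomposition by Hermite degree under the standard Gaussian law on $\mathbb R^K$, and put $m_k=\|M_k\|^2$. Then

$$
\sum_{k\ge1}m_k=\operatorname{Var}M,\qquad \sum_{k\ge1}km_k=\mathbb E|\nabla M|^2=1 .
$$

**Theorem 3 (Values of the bound).**

*(a) If $\Pi$ has no near-ties, then $v(\Pi)=1$ for every $\omega$. If $\Pi$ has near-ties and $\omega\equiv1$, then $v(\Pi)<1$.*

*(b) For $\omega\equiv1$,*

$$
v(\delta_0)=\sum_{k\ge1}\Big(\frac{2k}{k+1}\Big)^2m_k\ \in\ [\operatorname{Var}M,\ 4\operatorname{Var}M].
$$

*This equals $(1+\log2)/2$ for $K=2$, and is asymptotic to $\pi^2/(3\log K)$ as $K\to\infty$.*

*(c) Let $K=2$ and let $\omega$ be uniform on $[1-\tau,1]$. As $\tau\downarrow0$,*

$$
v(\delta_0)\sim\frac{8(\sqrt2-1)}{3\pi}\,\tau^{-1/2}.
$$

As an example, cut an i.i.d. uniform covariate into $J$ equal bins. Take two treatments and a constant outcome regression, with outcome variance $\sigma^2$. The TMLE has asymptotic variance $2\sigma^2$, while the bound is $(1+\log2)\sigma^2\approx1.69\,\sigma^2$. The sample mean does better still at this one law, but by Theorem 1 no estimator does better throughout a neighborhood of it.

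Part (c) gives the price of looking only at the last fraction $\tau$ of the trial. Without near-ties there is no price. With no treatment effect, the best risk grows like $\tau^{-1/2}$, compared with $\tau^{-1}$ for the one-step estimator.

## 7 Conclusions

In the model studied here, the variance of the single time-series TMLE is optimal exactly when almost every context has a clearly best treatment. Otherwise it can be multiplied by $v(\Pi)<1$, with no asymptotic loss elsewhere in the model, and no smaller factor is possible locally uniformly. Under near-ties, root-$N$ estimation does not extend from the time average to the final rule.

The results have limits. They concern binary outcomes, the empirically best rule and a growing number of contexts. The lower bound is for mean squared error, and it uses the absence of known structure across contexts. We give no explicit rate for $L_N$, and we have not studied finite-sample performance.

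## 8 Appendix

Write $n=N/J$ and let $e_a$ denote the standard basis vectors. Limits are taken along arbitrary sequences in the model, so they hold uniformly over it.

### 8.1 Preliminary Results

We construct the trial from independent *stacks* $Y_{ja1},Y_{ja2},\dots$ of i.i.d. $\mathrm{Bernoulli}\{\bar Q(j,a)\}$ variables. The $i$-th visit to $(j,a)$ reads $Y_{jai}$. Independent uniform variables drive the treatments and contexts. The trajectory depends on $\bar Q$ only through the stacks. Given $\mathcal F_t$, the unread entries remain independent with their original laws.

**Lemma 1.** *We have*

$$
\max_{j,a}\max_{t\le N}|N_{ja}(t)-tp_{ja}|=o_P(n).
$$

*For each $\eta>0$, both $\|\bar Q_t-\bar Q\|_\infty$ and $\|g_t-g\|_\infty$ are $o_P(1)$, uniformly over $\eta N\le t\le N$. Changing $\bar Q$ by $o(1)$ in supremum norm changes $p_{ja}$, $s_j$, $w_j$ and $\sigma_N$ by factors $1+o(1)$, uniformly in $j$ and $a$.*

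*Proof.* Let $N_{jay}(t)$ count the visits to $(j,a,y)$. Consider the martingales

$$
N_j(t)-\sum_{s\le t}P\{C(s)=j\mid\mathcal F_{s-1}\},\qquad
N_{ja}(t)-\sum_{s\le t}\mathbb I\{C(s)=j\}g_s(a\mid j),
$$

and $N_{ja1}(t)-\bar Q(j,a)N_{ja}(t)$. Each has increments bounded by one and predictable variation at most $n/\delta$. By Freedman's (1975) inequality, its maximum modulus exceeds $x$ with probability at most $2\exp[-x^2/\{2(n/\delta+x)\}]$. There are $O(J)$ such martingales and $\log J=o(n)$, so they are uniformly $o_P(n)$.

It follows that $N_{ja}(t)\ge\delta^2t/J-o_P(n)$. This gives the claim for $\bar Q_t$, and then the claim for $g_t$. Also $N_j(\eta N)\le\eta n/\delta+o_P(n)$ for every $\eta$. Therefore, uniformly,

$$
N_{jay}(t)=N_j(t)\,g(a\mid j)\,\bar Q(j,a)^y\{1-\bar Q(j,a)\}^{1-y}+o_P(n).
$$

Let $\mathsf P$ be the transition matrix of the contexts under $g$, and let $x=(N_j(t)-tp_j)_j$. Substituting the last display in the first martingale gives $x=x\mathsf P+r$ with $\|r\|_\infty=o_P(n)$. The entries of $x$ sum to zero and those of $\mathsf P$ are at least $\delta/J$, so $\|x\mathsf P\|_1\le(1-\delta)\|x\|_1$. Hence $\|x\|_1=o_P(N)$, and

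$$
\|x\|_\infty\le\|x\|_1/(\delta J)+\|r\|_\infty=o_P(n).
$$

For the last claim, the difference of the two invariant laws satisfies the same equation with $\|r\|_\infty=o(1/J)$. The quantity $g_j^*$ is a continuous function of $\bar Q(j,\cdot)$, by the continuity and symmetry of $G$. ∎

We can write $\bar\Psi=\sum_jp_j\,T_j\cdot\bar Q(j,\cdot)$, where

$$
T_j=\frac1{Np_j}\sum_t\omega(t/N)\,\mathbb I\{C(t)=j\}\,e_{d_t(j)} .
$$

The same formula gives $\Psi^{\rm fin}$ if $T_j$ is replaced by $T_j^{\rm fin}=N_j(N)e_{d_{N+1}(j)}/(Np_j)$. In the limit experiment, put $T=\int_0^1\omega(u)h(u)\,du$.

**Lemma 2.** *Let $j=j_N$ satisfy $\Delta_j\to\Delta\in\Theta$. For $0\le u\le2$, put*

$$
W_a(u)=\frac1{Np_{ja}s_j}\sum_{i\le uNp_{ja}}\{Y_{jai}-\bar Q(j,a)\}.
$$

*Each $W_a$ is bounded in probability in supremum norm, and $(W_a)_{a\in S}$ converges weakly to $(B_a)_{a\in S}$. Jointly with this, $T_j\to T$, $T_j^{\rm fin}\to h(1)$, and $e_{d_{\lceil uN\rceil}(j)}\to h(u)$ for each fixed $u\in(0,1]$.*

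*Proof.* For $a\in S$ we have $\bar Q(j,a)-Q_j^*\to0$, so $g(a\mid j)/g_j^*\to1$. The claims about $W$ follow from Kolmogorov's inequality and Donsker's theorem. Next,

$$
\frac{\bar Q_t(j,a)-Q_j^*}{s_j}=-\Delta_{ja}+\frac{W_a(u')}{u'},\qquad u'=\frac{N_{ja}(t)}{Np_{ja}}=\frac tN+o_P(1),
$$

uniformly in $t$. Pass to an almost sure representation. The times in $(0,1]$ at which $Z$ has a unique largest coordinate form a relatively open set. Almost surely, this set has full measure and contains any given time. On its compact subsets the empirical rule eventually agrees with $h$. By Lemma 1, the normalized counting measure of the rescaled visit times to $j$ converges to Lebesgue measure. The remaining claims follow. ∎

We also need the following structure of the limit experiment. The bridge $\beta$ is independent of $(\Delta,B(1))$, and $h(u)$ marks the largest coordinate of $\beta(u)-u\hat\Delta$. Write

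$$
\xi=\zeta+T\cdot B(1).\tag{5}
$$

Then $\zeta$ is an $L_2$ limit of sums $\sum_i\omega(u_i)h(u_i)\cdot\{\beta(u_{i+1})-\beta(u_i)\}$. Thus $\zeta$ and $T$ are functions of $(\hat\Delta,\beta)$. The vector $T$ is supported on $S$ and its entries sum to one.

For a square-integrable function $b:\Theta\to\mathbb R^K$, put

$$
F_b=\zeta+T\cdot b(\hat\Delta),\qquad H_b=F_b-\mathbb E\{F_b\mid\Delta,B(1)\}.\tag{6}
$$

The conditional expectation here equals $\mathbb E(F_b\mid\hat\Delta)$. For $b_\Pi(\hat\Delta)=\mathbb E\{B(1)\mid\hat\Delta\}$ we have $F_{b_\Pi}=\mathbb E(\xi\mid\hat\Delta,\beta)$. Consequently,

$$
H_{b_\Pi}=H_\Pi,\qquad \|H_b-H_\Pi\|_2\le\|b(\hat\Delta)-b_\Pi(\hat\Delta)\|_2 .\tag{7}
$$

### 8.2 Proof of Theorem 1

In this proof, $p_{ja},Q_j^*,s_j,w_j,\sigma_N$ and $\Delta_j$ refer to $\bar Q_0$. Steps 1–3 treat both targets. For part (b), read $T_j^{\rm fin}$ for $T_j$ and $h(1)$ for $T$.

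**Step 1: the prior.** Let $S_j=\{a:\Delta_{ja}\le R_N\}$. By a diagonal argument, choose $R_N\to\infty$ so slowly that $R_N\le J$, $R_N\max_js_j\to0$, and

$$
\sum_{j:S_j=S}w_j\to\Pi(S)\quad\text{for every }S .
$$

Here $\Pi(S)$ is the probability that the set of finite gaps equals $S$.

Let $\mu_S^0$ be the conditional law, given $S$, of the vector $(-\Delta_a)_{a\in S}$ centered to have sum zero. If $\Pi(S)=0$, take the point mass at zero. For a small $\eta>0$, put

$$
\mu_S=(1-\eta)\mu_S^0+\eta\,\mathcal N(0,I_S).
$$

Fix bounded continuous functions $\psi_S$ with $\int\psi_S\,d\mu_S=0$. Let $\mu_j$ be $\mu_{S_j}$ conditioned on $\|\theta\|_\infty\le R_N/2$, and let $\psi_j=\psi_{S_j}-\int\psi_{S_j}d\mu_j$.

Draw $\lambda$ from a compactly supported $C^1$ density $\nu$ with Fisher information at most $\eta$. Given $\lambda$, draw independent vectors

$$
\theta_j\sim(1+\lambda w_j^{1/2}\psi_j)\,d\mu_j .
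$$

Set $\bar Q(j,a)=Q_j^*+s_j\theta_{ja}$ for $a\in S_j$, and leave the other entries of $\bar Q_0$ unchanged. For large $N$ this is a prior on the model, and $\|\bar Q-\bar Q_0\|_\infty\le2R_N\max_js_j$ on its support. By Lemma 1, the quantities in (1) change only by factors $1+o(1)$.

For a continuous function $\phi$ on $\Theta$, the integral $\int\phi\,d\Pi_N(\bar Q)$ is therefore uniformly within $o(1)$ of a $w_j$-weighted sum of bounded variables that are independent given $\lambda$. The mean of this sum is within $2\eta\|\phi\|_\infty+o(1)$ of $\int\phi\,d\Pi$. Apply Hoeffding's inequality to finitely many such functions. For small $\eta$, it shows that the prior mass outside $\mathcal N_N(\varepsilon)$ is $O(e^{-cJ})$ for some $c>0$.

On the support of the prior, the target is within $O\{R_N(J/N)^{1/2}\}$ of the observable quantity obtained by substituting $\bar Q_0$ for $\bar Q$. Projecting an estimator onto this interval does not increase its loss, and makes its normalized loss $O(J^3)$. The maximum risk over $\mathcal N_N(\varepsilon)$ is thus at least the Bayes risk minus $o(1)$.

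**Step 2: a bound on the Bayes risk.** Reveal the first $n_{ja}=\lceil(1+\epsilon_N)Np_{ja}\rceil$ entries of each stack, together with all auxiliary uniform variables. Call the resulting $\sigma$-field $\mathcal G$. Let $\Omega\in\mathcal G$ be the event that the trial reads no other entries. By Lemma 1, we can choose $\epsilon_N\to0$ so that $P(\Omega)\to1$.

On $\Omega$, the data are determined by $\mathcal G$ and the $T_j$ are uniformly bounded. Redefine $T_j=0$ off $\Omega$, and extend $\theta_j$ by zero outside $S_j$. On $\Omega$, the target multiplied by $\sqrt N/\sigma_N$ differs by a $\mathcal G$-measurable quantity from

$$
\Xi=\sum_jw_j^{1/2}\,T_j\cdot\theta_j .
$$

Up to a factor $1+o(1)$, the Bayes risk is therefore at least $\mathbb E\operatorname{Var}(\Xi\mid\mathcal G)$. Put

$$
U_j=T_j\cdot\{\theta_j-\mathbb E(\theta_j\mid\mathcal G,\lambda)\},\qquad
\tilde\psi_j=\frac{\psi_j(\theta_j)}{1+\lambda w_j^{1/2}\psi_j(\theta_j)},\qquad
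\bar\psi_j=\mathbb E(\tilde\psi_j\mid\mathcal G,\lambda).
$$

The $\theta_j$ are independent given $(\mathcal G,\lambda)$, so

$$
\mathbb E\operatorname{Var}(\Xi\mid\mathcal G,\lambda)=\sum_jw_j\,\mathbb EU_j^2 .
$$

We bound the variance of $f(\lambda)=\mathbb E(\Xi\mid\mathcal G,\lambda)$ by the van Trees argument (Gill and Levit, 1995). The logarithmic derivative of the posterior density of $\lambda$ is

$$
\ell=\nu'(\lambda)/\nu(\lambda)+\sum_jw_j^{1/2}\bar\psi_j .
$$

Given $\lambda$, the $\bar\psi_j$ are independent with mean zero. Thus $\mathbb E\ell^2\le\eta+\sum_jw_j\mathbb E\bar\psi_j^2$. Differentiating the posterior means gives $\mathbb Ef'=\sum_jw_j\mathbb E(U_j\tilde\psi_j)$. Integration by parts gives $\mathbb E(\ell\mid\mathcal G)=0$ and $\mathbb E(f\ell)=-\mathbb Ef'$. Expanding $\mathbb E\{f-\mathbb E(f\mid\mathcal G)+\ell\}^2\ge0$, we obtain

$$
\mathbb E\operatorname{Var}(\Xi\mid\mathcal G)\ge\sum_jw_j\,\mathbb E\big(U_j^2+2U_j\tilde\psi_j-\bar\psi_j^2\big)-\eta .\tag{8}
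$$

**Step 3: passage to the limit.** Take any sequence of contexts with $S_j=S$. Let $Z_j\in\mathbb R^S$ collect the means of the revealed stacks, centered at $Q_j^*$ and divided by $s_j$. This statistic is sufficient for $\theta_j$.

Apply Lemma 2 conditionally on $\bar Q$. It shows that $(\theta_j,Z_j,T_j)$ converges in law to $(\theta,Z(1),T)$, where now

$$
\theta\sim\mu_S,\qquad Z(u)=u\theta+B(u)\in\mathbb R^S .
$$

For $a\in S$ we have $n_{ja}s_j^2/\{Q_j^*(1-Q_j^*)\}\to1$. Suppose that $Z_j\to z$. The binomial likelihood ratio of $\theta$ against $0$ then converges to $\exp(\theta\cdot z-|\theta|^2/2)$. It is bounded uniformly in $\theta$ by its value at $\theta=Z_j$. By dominated convergence, posterior means of bounded continuous functions of $(\theta_j,Z_j)$ converge to their Gaussian counterparts, uniformly in $\lambda$.

The variables $Z_j-\theta_j$ have bounded fourth moments. Truncation therefore extends the joint convergence in law to their posterior means, and gives convergence of the expectations in (8). The right side of (8) tends to

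$$
\sum_S\Pi(S)\,\mathbb E_{\mu_S}\{U^2+2U\psi_S(\theta)-\bar\psi_S^2\}-\eta,\tag{9}
$$

where

$$
U=T\cdot[\mathbb E\{B(1)\mid Z(1)\}-B(1)],\qquad \bar\psi_S=\mathbb E\{\psi_S(\theta)\mid Z(1)\}.
$$

**Step 4: proof of (a).** By (5), $U=\mathbb E\{\xi\mid Z(1),\beta\}-\xi$. Since $\mathbb E(\xi\mid\theta)=0$ and $\beta$ is independent of $(\theta,Z(1))$,

$$
\mathbb E\{U\psi_S(\theta)\}=\mathbb E(\xi\bar\psi_S).
$$

The variables $\bar\psi_S$ are dense among the square-integrable, mean-zero functions of $Z(1)$. Indeed, if such a function $\chi$ is orthogonal to all of them, then $\mathbb E_\theta\chi(Z(1))=0$ for $\mu_S$-almost every $\theta$. This holds for Lebesgue-almost every $\theta$ because $\mu_S$ has a Gaussian component. Completeness of the Gaussian location family gives $\chi=0$.

The supremum over $\psi_S$ of the expectation in (9) is therefore

$$
\mathbb EU^2+\mathbb E\big[\mathbb E\{\xi\mid Z(1)\}^2\big]=\mathbb E_{\mu_S}(\xi-H_{\mu_S})^2 .
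$$

Here $H_\mu=\mathbb E_\mu\{\xi\mid Z(1),\beta\}-\mathbb E_\mu\{\xi\mid Z(1)\}$. Under the prior $\mu$, this is the projection of $\xi$ onto the functions of $(Z(1),\beta)$ that integrate to zero over $\beta$. That constraint does not involve $\mu$, so

$$
\mathbb E_{\mu_S}(\xi-H_{\mu_S})^2\ge(1-\eta)\,\mathbb E_{\mu_S^0}(\xi-H_{\mu_S})^2\ge(1-\eta)\,\mathbb E_{\mu_S^0}(\xi-H_{\mu_S^0})^2 .
$$

Under $\mu_S^0$, the average of the coordinates of $Z(1)$ is $\bar B=|S|^{-1}\sum_{a\in S}B_a(1)$. It is independent of $\theta$ and of the contrasts of $B(1)$. Hence $\mathbb E\{B(1)\mid Z(1)\}=b_\Pi(\hat\Delta)+\bar B\mathbf 1$ on $S$. Since $T\cdot\mathbf 1=1$, the term $\bar B$ cancels from $H_{\mu_S^0}$, which therefore agrees with $H_\Pi$.

Summing over $S$ gives the lower bound $(1-\eta)v(\Pi)-\eta$. Let $\eta\downarrow0$.

**Step 5: proof of (b).** Take $S$ with $|S|\ge2$ and $\Pi(S)>0$. Now $T=\nabla M(Z(1))$, where $M$ is the maximum over $S$. It suffices to show that the corresponding term of (9) is unbounded in $\psi_S$.

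Suppose it is bounded. Rescaling $\psi_S$ shows that $|\mathbb E\{U\psi_S(\theta)\}|\le C\|\bar\psi_S\|_2$. By the Riesz theorem, there is a square-integrable $\chi$ such that $\mathbb E_\theta\{U-\chi(Z(1))\}$ is constant for almost every $\theta$. From the form of $U$, there is then a square-integrable $\chi_1$ with

$$
\mathbb E_\theta\{\nabla M(Z(1))\cdot B(1)\}=\mathbb E_\theta\,\chi_1(Z(1)).
$$

In particular, $\chi_1$ is square-integrable under $\mathcal N(0,2I_S)$. Both sides are thus finite and continuous in $\theta$, and the identity holds for all $\theta$.

By Gaussian integration by parts, the left side is $\int\varphi(z-\theta)\,\mathfrak m(dz)$. Here $\varphi$ is the standard normal density and $\mathfrak m$ is the distributional Laplacian of $M$. Uniqueness of Laplace transforms gives $\mathfrak m(dz)=\chi_1(z)\,dz$. But $\mathfrak m$ is a nonzero measure carried by the hyperplanes $z_a=z_b$, a contradiction. ∎

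The last argument is a form of the classical fact that a selected normal mean has no unbiased estimator (Putter and Rubinstein, 1968).

### 8.3 Proof of Theorem 2

We first study the estimator in the limit experiment. Apply Steps 2 and 3 of Section 4.2 to

$$
X_l=-\Delta+L\{B(l/L)-B((l-1)/L)\}.
$$

The vector $\Delta$ is cancelled in $X_l-\bar X$, and $0\cdot\infty=0$. Denote the resulting quantities by $h_l^L,T^L,\hat\Delta^L,F^L,H^L$, and put

$$
\xi^L=\sum_l\omega(l/L)\,h_l^L\cdot\{B(l/L)-B((l-1)/L)\}.
$$

Let $\Gamma_L(\Pi)=\mathbb E\{H^L(H^L)^\top\}$ and $c_L(\Pi)=\mathbb E(\xi^LH^L)$. Define $\gamma_L(\Pi)$ and $v_L(\Pi)$ from them as in (2).

All the maximizers involved are almost surely unique. The second moments of $(\xi^L,H^L)$ are therefore continuous in $\Delta$, and $v_L$ is continuous in $\Pi$.

**Lemma 3.** *For each $u\in(0,1)$,*

$$
\sup_{\Delta\in\Theta}P_\Delta\{h^L_{\lceil uL\rceil}\ne h(u)\}\to0\quad\text{as }L\to\infty .
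$$

*For all large $L$ we have $\inf_\Pi v_L(\Pi)\ge1/(2K)$. Finally,*

$$
\limsup_{L\to\infty,\ \Pi'\to\Pi}v_L(\Pi')\le v(\Pi).\tag{10}
$$

*Proof.* Let $\Delta^{(L)}\to\Delta$ be any deterministic sequence, and use a single Brownian motion throughout. For each $u$, almost surely, $h^L_{\lceil uL\rceil}$ computed at $\Delta^{(L)}$ eventually equals $h(u)$ computed at $\Delta$. So does $h(u)$ computed at $\Delta^{(L)}$. Compactness of $\Theta$ gives the first claim.

By Itô's isometry and bounded convergence, $\xi^L\to\xi$ and $T^L\to T$ in $L_2$. The first entry of $F^L$ tends to $\zeta$ in $L_2$, and $\hat\Delta^L\to\hat\Delta$ almost surely.

Let $\mathcal A_L$ be the operator on Wiener space that averages over permutations of the increments of $B$ on the intervals numbered $2,\dots,L-2$. Then $H^L=F^L-\mathcal A_LF^L$. The operator $\mathcal A_L$ is an orthogonal projection whose range contains the functions of $B(1)$. We claim that

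$$
\mathcal A_LF\to\mathbb E\{F\mid B(1)\}\quad\text{in }L_2,\text{ for every }F\in L_2 .\tag{11}
$$

It suffices to check this for $F=\exp(\int k\cdot dB-\|k\|^2/2)$ with $k$ continuous, since these variables span a dense subspace. For a uniformly random permutation $\varsigma$ of the intervals,

$$
\|\mathcal A_LF\|_2^2=\mathbb E_\varsigma\exp\langle k,k\circ\varsigma\rangle .
$$

The inner product is bounded. Its mean tends to $|\int k|^2$ and its variance is $O(1/L)$. The display therefore tends to $\exp(|\int k|^2)=\|\mathbb E\{F\mid B(1)\}\|_2^2$. Pythagoras' theorem gives (11).

Fix a function $b$ whose coordinates are polynomials in $e^{-\hat\Delta_1},\dots,e^{-\hat\Delta_K}$. For large $L$ there is a vector $\gamma$, with norm independent of $L$, such that $\gamma^\top F^L$ is the first entry of $F^L$ plus $T^L\cdot b(\hat\Delta^L)$. By (6) and (11), $\gamma^\top H^L\to H_b$ in $L_2$ along every convergent sequence $\Delta^{(L)}$. Hence

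$$
\mathbb E_\Delta\{2\xi^L\gamma^\top H^L-(\gamma^\top H^L)^2\}\to\mathbb E_\Delta(2\xi H_b-H_b^2)
$$

uniformly on $\Theta$, and the limit is continuous. Since $\gamma_L$ minimizes the ridge criterion,

$$
v_L(\Pi')\le\int\omega^2-\mathbb E_{\Pi'}\{2\xi^L\gamma^\top H^L-(\gamma^\top H^L)^2\}+|\gamma|^2/L .
$$

The left side of (10) is thus at most $\mathbb E_\Pi(\xi-H_b)^2$. By the Stone–Weierstrass theorem, $b$ can approximate $b_\Pi$ in $L_2$. Now (7) gives (10).

For the remaining claim, $H^L$ is orthogonal to $\mathbf 1\cdot B(1)$, while

$$
\mathbb E\{\xi^L\,\mathbf 1\cdot B(1)\}=L^{-1}\sum_l\omega(l/L)\to1 .
$$

By Cauchy–Schwarz, $\mathbb E(\xi^L-\gamma_L^\top H^L)^2\ge\{1+o(1)\}/K$. This expectation equals $v_L(\Pi)+o(1)$ uniformly in $\Pi$, because $\mathbb E(\xi^L)^2=L^{-1}\sum_l\omega(l/L)^2$. ∎

We next approximate the one-step error by a sum over contexts whose terms are conditionally independent, despite the feedback. Define all block statistics from the stacks, whether or not the trial reads them. Put

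$$
D_N^{\rm os}=\frac{\sqrt N(\hat\Psi^{\rm os}-\bar\Psi)}{\sigma_N},\qquad
\xi_j=\frac1{Ls_j}\sum_l\omega(l/L)\,h_{jl}\cdot\{\bar Y_{jl}-\bar Q(j,\cdot)\}.
$$

**Lemma 4.** *For each $L$ there are variables $\tilde D_N$, with bounded fourth moments, such that*

$$
P\Big(\tilde D_N=\sum_jw_j^{1/2}\xi_j\Big)\to1,\qquad
\limsup_N\mathbb E(D_N^{\rm os}-\tilde D_N)^2\le\rho_L .
$$

*The constants $\rho_L$ do not depend on the sequence in the model, and $\rho_L\to0$.*

*Proof.* Suppose that $(C(t),A(t))=(j,a)$ and that the next entry of this stack lies in a block $l\in\{4,\dots,L-2\}$. Suppose also that $r_{ja}\ge Np_{ja}/(2L)$, and that the first $l-2$ blocks of every stack in context $j$ have been read. In that case put

$$
\kappa_t=\omega(l/L)\,(h_{jl})_a\,\frac{Np_j}{Lr_{ja}} .
$$

Otherwise put $\kappa_t=0$. These weights are bounded uniformly in $L$, and $\kappa_t$ is determined before $Y(t)$ is drawn. Define

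$$
\tilde D_N=\frac1{\sigma_N\sqrt N}\sum_t\kappa_t\{Y(t)-\bar Q(C(t),A(t))\}.
$$

This is a martingale sum with increments $O(N^{-1/2})$, so its fourth moment is bounded.

By Lemma 1, block $l$ of every stack is read between times $(l-1)N/L+o_P(N)$ and $lN/L+o_P(N)$, for $l\le L-1$. The side conditions therefore hold with probability tending to one. This proves the first claim, since $w_j^{1/2}/s_j=\sqrt Np_j/\sigma_N$.

The part of $D_N^{\rm os}$ that involves $\bar Q_{t-1}-\bar Q$ is a martingale sum, and it is $o(1)$ in $L_2$ by Lemma 1. Orthogonality of martingale differences gives

$$
\mathbb E(D_N^{\rm os}-\tilde D_N)^2\le\frac CN\sum_t\mathbb E\left[\omega(t/N)\frac{\mathbb I\{A(t)=a_t\}}{g_t(a_t\mid C(t))}-\kappa_t\right]^2+o(1).
$$

Let $t=\lceil uN\rceil$, where $u\in((l-1)/L,l/L)$ is a continuity point of $\omega$ and $4\le l\le L-2$. We use Lemma 1 and the bound $P\{C(t)=j\mid\mathcal F_{t-1}\}\le1/(\delta J)$. The summand is at most

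$$
C\{\omega(u)-\omega(l/L)\}^2+C\max_jP(e_{d_t(j)}\ne h_{jl})+o(1).
$$

The centered block means are rescaled increments of the processes $W_a$ at times $l/L+o_P(1)$. By Lemma 2 and compactness, the maximum has limit superior at most $\sup_\Delta P_\Delta\{h(u)\ne h_l^L\}$. The excluded values of $u$ contribute $O(1/L)$. Integrate over $u$, and apply Lemma 3 and bounded convergence. ∎

*Proof of Theorem 2.* Fix a large $L$, and take a subsequence along which $\Pi_N\to\Pi$ and $\sigma_N$ converges. By Lemma 1, the fallback in Section 4.2 is used with probability tending to zero. With probability tending to one, the ratios

$$
Lr_{ja}/(Np_{ja}),\qquad \hat s_j/s_j,\qquad \hat w_j/w_j,\qquad \hat\sigma/\sigma_N
$$

are all within a deterministic $o(1)$ of one. Condition on a history $\mathcal F_{t_0}$ with this property.

The triples $(\xi_j,\hat\xi_j,H_j)$ are then independent over $j$, with uniformly bounded fourth moments. They satisfy three exact identities:

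$$
\mathbb E\xi_j=0,\qquad \mathbb EH_j=0,\qquad \mathbb E(\hat\xi_jH_j)=(s_j/\hat s_j)\,\mathbb E(\xi_jH_j).
$$

The first holds because $h_{jl}$ is independent of block $l$. The second holds because the blocks are exchangeable. The third holds because block $L-1$ is independent of the others. Exact centering is what prevents bias from accumulating over the $J$ contexts.

Suppose that $\Delta_j\to\Delta$. Treatments outside $S$ lead with vanishing probability, under each of the finitely many permutations. The central limit theorem for the block means then shows that $(\xi_j,H_j)$ converges to $(\xi^L,H^L)$ in law and in second moments. By compactness, the approximation of these moments is uniform in $j$.

Since $\max_jw_j\to0$, Chebyshev's inequality gives $\hat\Gamma\to\Gamma_L(\Pi)$ and $\hat c\to c_L(\Pi)$ in probability. Hence $\hat\gamma\to\gamma_L(\Pi)$ and $\hat v\to v_L(\Pi)$. By Lyapunov's theorem,

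$$
\Big(\sum_jw_j^{1/2}\xi_j,\ \sum_j\hat w_j^{1/2}\hat\gamma^\top H_j\Big)
$$

converges to a centered normal vector with the covariance of $(\xi^L,\gamma_L^\top H^L)$ under $\Pi$. These limits do not depend on the history, so they also hold unconditionally.

The second coordinate has limiting variance at most $\mathbb E(\xi^L)^2\le\|\omega\|_\infty^2$. The effect of truncation on the limit therefore vanishes in $L_2$ as $L\to\infty$, uniformly in $\Pi$. For fixed $L$, truncation and the fourth moment bound in Lemma 4 give convergence of second moments.

Let $D_N=\sqrt N(\hat\Psi^{\rm sh}-\bar\Psi)/\sigma_N$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Let $\epsilon_{N,L}$ be the supremum over $\mathcal M^N$ of

$$
\mathcal W_2\big\{\mathrm{law}(D_N),\mathcal N(0,v_L(\Pi_N))\big\}
+\mathbb E\min\big\{1,\ |\hat v-v_L(\Pi_N)|+|\hat\sigma/\sigma_N-1|\big\}.
$$

The preceding argument, Lemma 4 and the continuity of $v_L$ show that $\lim_L\limsup_N\epsilon_{N,L}=0$. Thus $\epsilon_{N,L_N}\to0$ whenever $L_N\to\infty$ sufficiently slowly.

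Part (a) follows because $v_L\ge1/(2K)$. The upper bounds in (b) follow from (10), and equality follows from Theorem 1. The same argument with no correction gives the limiting risk $\int\omega^2$ of $\hat\Psi^{\rm os}$. ∎

### 8.4 Proof of Theorem 3

**Part (a).** If $S=\{a\}$, then $H_\Pi=\int(\omega-1)\,dB_a$ and $\xi-H_\Pi=B_a(1)$. This proves the first claim.

Now let $\omega\equiv1$ and let $\Pi$ have near-ties. For a vector $x$, let $x^\circ$ be its restriction to $S$, centered to have sum zero and extended by zero. For $0<r<1$, put

$$
H=|\beta^\circ(r)|^2-\mathbb E\{|\beta^\circ(r)|^2\mid S\}.
$$

This is a function of $(\hat\Delta,\beta)$ with mean zero given $\hat\Delta$. It suffices to find $r$ with $\mathbb E(\xi H)\ne0$, since then $H_\Pi\ne0$. By Itô's formula,

$$
H=2\int_0^1(\mathbb I\{u\le r\}-r)\,\{B^\circ(u\wedge r)-rB^\circ(u)\}\cdot dB(u).
$$

Let $\phi(u)=\mathbb E\{h(u)\cdot B^\circ(u)\}$. For $u>r$ we have $\mathbb E\{B(r)\mid B(u)\}=(r/u)B(u)$. Therefore

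$$
\mathbb E(\xi H)=2(1-r)^2\int_0^r\phi(u)\,du-2r^2\int_r^1(u^{-1}-1)\phi(u)\,du .
$$

The ratio $\phi(u)/\sqrt u$ is bounded. As $u\downarrow0$, it tends to $\mathbb E\max_{a\in S}B_a(1)$, which is positive. The first term is thus positive and of order $r^{3/2}$, while the second is $O(r^2)$.

**Part (b).** Let $\Pi=\delta_0$, and allow a general $\omega$ for now. Then $B(1)-b_\Pi(\hat\Delta)$ is a multiple of $\mathbf 1$. By (5), $\xi-F_{b_\Pi}$ is a function of $B(1)$. By (6) and (7),

$$
\xi-H_\Pi=\mathbb E\{\xi\mid B(1)\}.
$$

If $P$ belongs to the Hermite space of degree $k\ge1$, Itô's formula gives

$$
P(B(1))=\int_0^1u^{(k-1)/2}\,\nabla P\{B(u)/\sqrt u\}\cdot dB(u).
$$

We also have $h(u)=\nabla M\{B(u)/\sqrt u\}$ and $\mathbb E(\nabla M\cdot\nabla P)=k\,\mathbb E(MP)$. Itô's isometry then identifies every Hermite component of $\mathbb E\{\xi\mid B(1)\}$, and yields

$$
v(\delta_0)=\sum_{k\ge1}k^2\Big(\int_0^1\omega(u)u^{(k-1)/2}du\Big)^2m_k .\tag{12}
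$$

For $\omega\equiv1$ this is the stated series, whose coefficients lie in $[1,4]$.

Let $X,X'$ be standard normal vectors whose corresponding coordinates have correlation $\rho$. Let $\Lambda(\rho)$ be the probability that they have the same maximizer. By Mehler's formula,

$$
\Lambda(\rho)=\mathbb E\{\nabla M(X)\cdot\nabla M(X')\}=\sum_{k\ge1}km_k\rho^{k-1}.\tag{13}
$$

Since $\int_0^14\rho^k(1+\log\rho)\,d\rho=4k/(k+1)^2$, for $\omega\equiv1$ we obtain

$$
v(\delta_0)=\int_0^14\rho(1+\log\rho)\,\Lambda(\rho)\,d\rho .
$$

For $K=2$, $\Lambda(\rho)=\tfrac12+\pi^{-1}\arcsin\rho$. Integrating by parts and substituting $\rho=\sin x$ gives

$$
v(\delta_0)=1-\frac1\pi\int_0^{\pi/2}\sin^2x\,(1+2\log\sin x)\,dx=\frac{1+\log2}2 .
$$

The last step uses $\int_0^{\pi/2}\sin^2x\,\log\sin x\,dx=\pi(1-2\log2)/8$.

For large $K$, we use the classical relation $\operatorname{Var}M\sim\pi^2/(12\log K)$. It follows from the Gumbel limit and convergence of moments (Pickands, 1968). The coefficients of the series tend to $4$, so it remains to show that $m_k=o(1/\log K)$ for each fixed $k\ge1$.

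Take $\rho=1/2$ and $x=\sqrt{2\log K}$. If the maximizers agree, then $M(X+X')=M(X)+M(X')$. The coordinates of $X+X'$ have variance $3$. With $\Phi$ the standard normal distribution function,

$$
\Lambda(1/2)\le P\{M(X+X')\ge1.8x\}+2P\{M(X)<0.9x\}
\le K^{-0.08}+2e^{-K\{1-\Phi(0.9x)\}} .
$$

This is $o(1/\log K)$. By (13), $m_k\le2^{k-1}\Lambda(1/2)$, as required.

**Part (c).** Let $V,V'$ be independent with density $\omega$, and put $\rho=\sqrt{VV'}$. By (12) and (13), for $K=2$,

$$
v(\delta_0)=\mathbb E\{\Lambda(\rho)+\rho\Lambda'(\rho)\}
=\frac12+\frac1\pi\,\mathbb E\Big(\arcsin\rho+\frac{\rho}{\sqrt{1-\rho^2}}\Big).
$$

Write $V=1-\tau U$ and $V'=1-\tau U'$, with $U,U'$ independent and uniform on $[0,1]$. Then $1-\rho^2=\tau(U+U')\{1+O(\tau)\}$ uniformly. The claim follows from $\mathbb E(U+U')^{-1/2}=8(\sqrt2-1)/3$. ∎

## References

Bowden, J. and Trippa, L. (2017). Unbiased estimation for response adaptive clinical trials. *Statistical Methods in Medical Research* 26.

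Chambaz, A., Zheng, W. and van der Laan, M. J. (2017). Targeted sequential design for targeted learning inference of the optimal treatment rule and its mean reward. *Annals of Statistics* 45.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gupta, V., Huang, M. and Rusmevichientong, P. (2024). Debiasing in-sample policy performance for small-data, large-scale optimization. *Operations Research* 72.

Hubbard, A. E., Kherad-Pajouh, S. and van der Laan, M. J. (2016). Statistical inference for data adaptive target parameters. *International Journal of Biostatistics* 12.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118.

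Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D. and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Malenica, I., Bibaut, A. and van der Laan, M. J. (2021). Adaptive sequential design for a single time-series. arXiv:2102.00102.

Pickands, J. (1968). Moment convergence of sample extremes. *Annals of Mathematical Statistics* 39.

Putter, J. and Rubinstein, D. (1968). On estimating the mean of a selected population. Technical report, Department of Statistics, University of Wisconsin.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

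Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research* 21.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics* 33.

Zhang, W. and van der Laan, M. J. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.
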